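\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Convergence rates of Metropolised matrix splittings,\\
and the spectral gap of the accepted states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AR(1) process defined by a matrix splitting converges at a rate given by the spectral radius $\rho(G)$ of its iteration matrix. We determine what replaces this rule when the process is used as a Metropolis--Hastings proposal.

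For every smooth, strongly log-concave target and every AR(1) proposal, convergent or not, we show that the chain of accepted states has a spectral gap. For a Gaussian target and a symmetric splitting whose iteration matrix has eigenvalues in $[0,1)$, its relaxation time is of order $(1-\rho(G))^{-1}+\KL$. Here $\KL$ is the Kullback--Leibler divergence between the target and the equilibrium of the proposal, and the constants depend only on the spectral equivalence of the two precision matrices.

We then classify all AR(1) proposals for a Gaussian target. The total variation error after $n$ steps is either geometric, or $\exp(-(c+o(1))\log^2 n)$, or $n^{-p+o(1)}$. Explicit matrix conditions decide which, and we compute $c$ and $p$. The polynomial case includes Metropolised Gauss--Seidel and SOR sweeps, and some symmetric splittings whose equilibrium has heavier tails than the target.
\end{abstract}

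\noindent\emph{MSC:} Primary 60J22; secondary 60J05, 65C40, 65F10.

\noindent\emph{Keywords:} Metropolis--Hastings algorithm, AR(1) process, matrix splitting, jump chain, spectral gap, polynomial ergodicity.

\section{Introduction}
\label{sec intro}

Consider a Metropolis--Hastings (MH) algorithm for a target density $\pi$ on $\bbR^d$ which, from the state $x$, proposes
\begin{equation}
\label{eq ar1}
	y = Gx + g + \nu, \qquad \nu \sim N(0,\Sigma).
\end{equation}
The matrix $G$, the vector $g$ and the positive definite matrix $\Sigma$ are fixed. If $q(x,y)$ is the density of \eqref{eq ar1}, the move is accepted with probability
\[
	\alpha(x,y) = 1\wedge \e^{Z(x,y)}, \qquad Z(x,y) = \log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)} .
\]

Norton and Fox \cite{NF15} observed that when the spectral radius $\rho(G)$ is below $1$, the process \eqref{eq ar1} arises from a splitting $\cA = M-N$ of a positive definite matrix, through
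\[
	G = M^{-1}N, \qquad g = M^{-1}\beta, \qquad \Sigma = M^{-1}(M^T+N)M^{-T}.
\]
Run without the accept/reject step, it converges to the \emph{proposal target} $\tilde\pi = N(\cA^{-1}\beta,\cA^{-1})$. Its convergence factor is $\rho(G)$, the same as for the linear solver built on that splitting \cite{FP17}. The splitting is called \emph{symmetric} if $M=M^T$. On Gaussian targets, the Metropolis-adjusted Langevin algorithm (MALA) and Hybrid Monte Carlo (HMC) use symmetric splittings.

For the target $N(A^{-1}b,A^{-1})$ and splittings that are functions of $A$, the acceptance rate and the expected squared jump size are computed in \cite{NF15,NF16} as $d\to\infty$. These quantities describe one step of the chain. In this article we ask about its convergence.
\begin{itemize}
\item How much of the geometric convergence of a splitting survives the accept/reject step, and how do $\rho(G)$ and the error in $\tilde\pi$ combine?
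\item Can the rate of convergence of the MH chain be read off from the matrices, as it can for the solver?
\end{itemize}

We separate the MH chain into its sequence of accepted states and the times for which they are held. Our first result is that the accepted states \emph{always} form a chain with a spectral gap. This holds for any smooth, strongly log-concave target and any $G$, $g$ and $\Sigma$, even when $\rho(G)>1$ (Theorem~\ref{thm gap}). For a Gaussian target and a symmetric splitting with the eigenvalues of $G$ in $[0,1)$, the relaxation time $T$ of the accepted states satisfies
\begin{equation}
\label{eq main}
	T \asymp \frac{1}{1-\rho(G)} + \KL(\pi\,|\,\tilde\pi).
\end{equation}
The constants depend only on the spectral equivalence of $A$ and $\cA$ (Theorem~\ref{thm additive}). The matrices need not commute, and the acceptance rate may be exponentially small in $d$.

Consequently, the MH chain can fail to converge geometrically only by holding single states for a long time (Theorem~\ref{thm hold}). For Gaussian targets we compute the tail of these holding times. This gives a necessary and sufficient condition for geometric ergodicity, and the exact exponent of the rate whenever the condition fails (Theorem~\ref{thm rates}).

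Earlier results on rates concern particular choices of $G$. The independence sampler ($G=0$) is geometrically ergodic exactly when $\pi/\tilde\pi$ is bounded \cite{MT96}, and its polynomial rates are studied in \cite{JR02,ALPW22}. For the random walk and preconditioned Crank--Nicolson proposals, where $G$ is a multiple of $I$, see \cite{RT96a,HSV14,ALPW24}. For explicit and partially implicit Langevin proposals see \cite{RT96b,CRS11,CLA21,LST21}. For general MH chains, Roberts and Tweedie \cite{RT96a} showed that geometric ergodicity requires the probability of acceptance to be bounded away from zero, and Brown and Jones \cite{BJ22} give quantitative lower bounds in terms of that probability. We prove the converse, with matching rates, for the whole class \eqref{eq ar1}. We know of no earlier classification for general $G$, and of no earlier exact polynomial exponent for a Gaussian target when $G\neq0$.

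The chain of accepted states, or jump chain, is a standard tool for studying asymptotic variances \cite{DR11,DPDK15}. It has also been used, in a Gaussian limit, for autoregressive proposals built on Laplace approximations \cite{Lap26}. The closest work to ours is that of Deligiannidis and Lee \cite{DL18}. They characterise the statistics with finite asymptotic variance when the jump chain has a spectral gap, and prove that the independence sampler has this property.

To prove a gap for all $G$ we regard the jump chain as a two-block Gibbs sampler for a strongly log-concave density. Rates for such samplers are known when the potential is smooth \cite{ALZ24}. Our potential has a crease along $Z=0$, and the crease is responsible for the second term in \eqref{eq main}.

Section~\ref{sec gap} establishes the spectral gap and Section~\ref{sec additive} proves \eqref{eq main}. Section~\ref{sec hold} returns from the accepted states to the MH chain, and Section~\ref{sec rates} gives the classification for Gaussian targets. Section~\ref{sec examples} contains examples and Section~\ref{sec conclusion} some closing remarks. Three technical lemmas are proved in the Appendix.

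\section{The accepted states always have a spectral gap}
\label{sec gap}

Throughout, $\pi\propto\e^{-U}$ where $U$ is twice continuously differentiable and
\begin{equation}
\label{eq U}
	c_0 I \preceq \nabla^2U \preceq C_0 I \qquad\mbox{for some } 0<c_0\le C_0 .
\end{equation}
Here $\preceq$ is the positive semidefinite order. We write $|u|_B^2=u^TBu$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. Define
\[
	V(x,y) = U(x) + \tfrac12|y-Gx-g|^2_{\Sigma^{-1}}, \qquad \bar V(x,y)=V(y,x),
\]
so that $Z=V-\bar V$. The probability of leaving $x$ and the transition density of the accepted states are
\[
	a(x)=\int q(x,y)\alpha(x,y)\,\dd y, \qquad J(x,y)=\frac{q(x,y)\alpha(x,y)}{a(x)} .
\]
The function $a$ is positive and continuous, and the MH transition operator is $P=I-a(I-J)$. With $\bar a=\pi(a)$, an accepted move in equilibrium has the symmetric probability density
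\begin{equation}
\label{eq Gamma}
	\Gamma(x,y) = \bar a^{-1}\pi(x)q(x,y)\alpha(x,y) \propto \exp\bigl(-\max\{V,\bar V\}\bigr).
\end{equation}
Its marginal is $\mu=a\pi/\bar a$ and its conditional density is $J$. Hence $J$ is self-adjoint on $L^2(\mu)$. Let $\varrho$ be the norm of $J$ on the functions of mean zero, and define the \emph{relaxation time of the accepted states} by
\[
	T = \frac{1}{1-\varrho}\in[1,\infty].
\]

A density $\e^{-\Theta}$ is $m$-strongly log-concave if $\Theta-\frac m2|\cdot|^2$ is convex. No smoothness is required. Such a density satisfies the Poincar\'e, logarithmic Sobolev and Talagrand inequalities
\begin{equation}
\label{eq funct}
	\Var u\le \tfrac1m\E|\nabla u|^2,\qquad
	\tfrac m2 W_2^2(u^2\e^{-\Theta},\e^{-\Theta})\le \E[u^2\log u^2]\le\tfrac2m\E|\nabla u|^2 ,
\end{equation}
where $u$ is locally Lipschitz, $W_2$ is the quadratic Wasserstein distance, and $\E u^2=1$ in the second and third inequalities; see \cite{BGL14,C00}.

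We will need a Poincar\'e inequality with a weight that decays at infinity. Inequalities of this type are known for light-tailed measures, see e.g.\ \cite{CGW11}. The following dimension-free version is proved in the Appendix.

\begin{lemma}
\label{lem weight}
Let expectations be taken under an $m$-strongly log-concave density. Let $\ell>0$ and let $\phi$ be $\ell$-Lipschitz with $\phi\ge4\ell/\sqrt m$. Then every bounded, locally Lipschitz $h$ satisfies
\[
	\Var h\le\frac{9\,\E\phi^2}{m}\;\E\frac{|\nabla h|^2}{\phi^2}.
\]
\end{lemma}

The Hessian of $V$ is the quadratic form $(u,w)\mapsto u^T\nabla^2U(x)u+|w-Gu|^2_{\Sigma^{-1}}$. By \eqref{eq U} it is bounded and uniformly positive definite, whatever $G$ may be. We can therefore always choose numbers $m,\ell>0$ and a positive definite $d\times d$ matrix $H$ such that
\begin{equation}
\label{eq consts}
\begin{gathered}
	\nabla^2V\succeq mI, \qquad \Sigma^{-1}\succeq H,\qquad \nabla^2U+G^T\Sigma^{-1}G\succeq H,\\
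	(x,y)\mapsto\nabla_xZ(x,y)\ \mbox{ is $\ell$-Lipschitz}.
\end{gathered}
\end{equation}

\begin{theorem}
\label{thm gap}
For every target satisfying \eqref{eq U} and every proposal \eqref{eq ar1}, $T$ is finite. More precisely, if \eqref{eq consts} holds and $K=\|H^{-1/2}\Sigma^{-1}G\|$, then
\[
	T\le 2+\frac{30}{m}\Bigl(K+\frac{4\ell}{\sqrt m}+\bigl(\E_\Gamma|\nabla_xZ|^2\bigr)^{1/2}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
All expectations are under $\Gamma$. A maximum of convex functions is convex, so $\Gamma$ and each $J(x,\cdot)$ are $m$-strongly log-concave. For the same reason $y\mapsto\max\{V,\bar V\}-\frac12|y|_H^2$ is convex. The Poincar\'e inequality in the coordinates $H^{1/2}y$ then gives
\begin{equation}
\label{eq cov}
	\Cov(y\mid x)\preceq H^{-1}.
\end{equation}
Define
\[
	\phi(x,y)=K+4\ell/\sqrt m+|\nabla_xZ(x,y)| .
\]
This function is $\ell$-Lipschitz, so it is square integrable and
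\begin{equation}
\label{eq varphi}
	\Var(\phi\mid x)\le\ell^2/m .
\end{equation}

Let $f$ be bounded with $\mu(f)=0$. Since $\max\{V,\bar V\}=V+\max\{0,-Z\}$ is locally Lipschitz and $\Gamma$ has Gaussian tails, $Jf$ is locally Lipschitz and we may differentiate under the integral. For almost every $x$,
\[
	\nabla Jf(x)=-\Cov\bigl(f(y),\ \nabla_xV-\mathbf 1_{\{Z<0\}}\nabla_xZ\ \big|\ x\bigr).
\]
Now $\nabla_xV$ equals $-G^T\Sigma^{-1}y$ plus a function of $x$. By \eqref{eq cov}, its component along any unit vector has conditional variance at most $K^2$. The Cauchy--Schwarz inequality, followed by \eqref{eq varphi}, gives
\[
	|\nabla Jf(x)|\le\Var(f(y)\mid x)^{1/2}\Bigl(K+\E\bigl[|\nabla_xZ|^2\mid x\bigr]^{1/2}\Bigr)
	\le\Var(f(y)\mid x)^{1/2}\,\E[\phi\mid x].
\]
We also have
\[
	\frac{\E[\phi\mid x]}{\phi}\le1+\frac{|\phi-\E[\phi\mid x]|}{4\ell/\sqrt m},
\]
so \eqref{eq varphi} implies $\E[\phi\mid x]^2\,\E[\phi^{-2}\mid x]\le(5/4)^2$. Therefore, with norms in $L^2(\mu)$,
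\[
	\E\frac{|\nabla Jf(x)|^2}{\phi(x,y)^2}\le\frac{25}{16}\,\E\Var(f(y)\mid x)=\frac{25}{16}\bigl(\|f\|^2-\|Jf\|^2\bigr).
\]
Apply Lemma~\ref{lem weight} to the density $\Gamma$ and the function $h(x,y)=Jf(x)$. This yields
\[
	\|Jf\|^2\le\frac{15\,\E\phi^2}{m}\bigl(\|f\|^2-\|Jf\|^2\bigr).
\]
Bounded functions are dense, so $\varrho<1$ and $(1-\varrho^2)^{-1}\le1+15\,\E\phi^2/m$. The result follows from $T\le2(1-\varrho^2)^{-1}$ and Minkowski's inequality.
\end{proof}

For a symmetric splitting the bound simplifies.

\begin{corollary}
\label{cor sym}
Suppose the proposal comes from a symmetric splitting with $\rho(G)<1$, and that $k^{-1}\cA\preceq\nabla^2U\preceq k\cA$ for some $k\ge1$. Then, with $C_k$ depending only on $k$,
\[
	T\le C_k\Bigl(\frac1{1-\rho(G)}+\E_\mu\bigl|\nabla\log(\pi/\tilde\pi)\bigr|^2_{\cA^{-1}}\Bigr).
\]
\end{corollary}

\begin{proof}
Both sides are unchanged by the transformation $x\leftrightarrow\cA^{1/2}(x-\cA^{-1}\beta)$. In the new coordinates
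\begin{equation}
\label{eq white}
	\tilde\pi=N(0,I),\qquad G=G^T,\qquad g=0,\qquad \Sigma=I-G^2 .
\end{equation}
Put $W(x)=U(x)-\frac12|x|^2$, $s=(x+y)/2$ and $v=(x-y)/2$. Then
\begin{equation}
\label{eq Vsym}
	V=s^T(I+G)^{-1}s+v^T(I-G)^{-1}v+W(x),\qquad Z=W(x)-W(y).
\end{equation}
Since $\nabla^2U\succeq k^{-1}I$, the Hessian of $V$ is at least $k^{-1}$ times that of $\frac12|x|^2+\frac12|y-Gx|^2_{\Sigma^{-1}}$. The latter Hessian is the inverse of $\bigl[\begin{smallmatrix}I&G\\G&I\end{smallmatrix}\bigr]\preceq2I$. So \eqref{eq consts} holds with $m=1/(2k)$, $H=k^{-1}(I-G^2)^{-1}$ and $\ell=k$. Finally $K^2=k\rho(G)^2/(1-\rho(G)^2)$ and $\nabla_xZ=\nabla W(x)$.
\end{proof}

\section{Relaxation time for a symmetric matrix splitting}
\label{sec additive}

We now show that Corollary~\ref{cor sym} is sharp for Gaussian targets, and evaluate its right-hand side. In this section we assume that
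\begin{equation}
\label{eq hyp}
\begin{gathered}
	\pi=N(A^{-1}b,A^{-1}),\qquad k^{-1}\cA\preceq A\preceq k\cA,\\
	M=M^T,\qquad\mbox{and the eigenvalues of $G$ lie in }[0,1).
\end{gathered}
\end{equation}
The second line holds, for example, for symmetric SOR, for two consecutive steps of any convergent symmetric splitting, and for MALA with time step $h\le2/\|A\|$. We write $\asymp_k$ for two-sided bounds whose positive constants depend only on $k$.

Use the coordinates \eqref{eq white}, and in them write $\pi=N(\delta,A^{-1})$, so that $k^{-1}I\preceq A\preceq kI$. Let
\[
	\Delta=A-I=\nabla^2W,\qquad B=(I-G)(I+G)^{-1}.
\]
We compare $\Gamma$ with the Gaussian density $\hat\Gamma\propto\exp(-(V+\bar V)/2)$. By \eqref{eq Gamma} and \eqref{eq Vsym},
\[
	\Gamma\propto\hat\Gamma\,\e^{-|Z|/2},\qquad Z=2v^T\nabla W(s),\qquad
	\tfrac12(V+\bar V)=U(s)+\tfrac12|s|_B^2+\tfrac12|v|^2_{A+B^{-1}} .
\]
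Thus under $\hat\Gamma$ the vectors $s\sim N(\hat s,C_s)$ and $v\sim N(0,C_v)$ are independent, where
\[
	C_s=(A+B)^{-1},\qquad \hat s=C_sA\delta,\qquad C_v=(A+B^{-1})^{-1}.
\]
Since $0\prec B\preceq I-G\preceq I$, we have
\begin{equation}
\label{eq CsCv}
	(k+1)^{-1}I\preceq C_s\preceq kI,\qquad C_v\preceq I-G\preceq I .
\end{equation}
The next lemma, whose proof is in the Appendix, says that the factor $\e^{-|Z|/2}$ confines $Z$ and changes little else.

\begin{lemma}
\label{lem tilt}
Assume \eqref{eq hyp}.
\begin{enumerate}
\item[(a)] We have $\E_\Gamma Z^2\le8$, $\E_\Gamma[v\mid s]=0$ and $\E_\Gamma[vv^T\mid s]=C_v-R(s)$, where $R(s)$ has rank at most one and $0\preceq R(s)\preceq C_v$.
\item[(b)] Every polynomial $f$ of degree at most two satisfies $\E_\Gamma f(s)^2\asymp_k\E_{\hat\Gamma}f(s)^2$ and $\Var_\Gamma f(s)\asymp_k\Var_{\hat\Gamma}f(s)$.
\end{enumerate}
\end{lemma}

\begin{theorem}
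\label{thm additive}
Assume \eqref{eq hyp}. Then, in every dimension,
\[
	T\asymp_k\frac1{1-\rho(G)}+\KL(\pi\,|\,\tilde\pi).
\]
\end{theorem}

\begin{proof}
Abbreviate $\KL=\KL(\pi\,|\,\tilde\pi)$. The formula for the divergence between Gaussians gives
\[
	\KL=\tfrac12|\delta|^2+\tfrac12\operatorname{tr}(A^{-1}-I+\log A)\asymp_k|\delta|^2+\|\Delta\|_F^2 .
\]
Also $\nabla W(\hat s)=-(I+B)C_sA\delta$, so $|\nabla W(\hat s)|\asymp_k|\delta|$. By \eqref{eq CsCv},
\begin{equation}
\label{eq two}
\begin{split}
	\E_{\hat\Gamma}|\nabla W(s)|^2&=|\nabla W(\hat s)|^2+\operatorname{tr}(\Delta C_s\Delta)\asymp_k\KL,\\
	\Var_{\hat\Gamma}W(s)&=|\nabla W(\hat s)|_{C_s}^2+\tfrac12\|C_s^{1/2}\Delta C_s^{1/2}\|_F^2\asymp_k\KL .
\end{split}
\end{equation}

For the upper bound, write $\nabla W(x)=\nabla W(s)+\Delta v$. Apply Lemma~\ref{lem tilt}(b) to each component of $\nabla W(s)$, and Lemma~\ref{lem tilt}(a) to $\Delta v$. Together with \eqref{eq two} this gives $\E_\mu|\nabla W|^2\le C_k\KL$, and Corollary~\ref{cor sym} applies.

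For the lower bound we put two test functions into the inequality
\begin{equation}
\label{eq test}
	\Var_\mu f\le\tfrac T2\,\E_\Gamma(f(x)-f(y))^2 .
\end{equation}
First take $f(x)=u^Tx$, where $u$ is a unit eigenvector of $G$ with eigenvalue $\rho(G)$. Then $\E_\Gamma[f(x)\mid s]=u^Ts$, so $\Var_\mu f\ge\Var_\Gamma(u^Ts)\ge1/C_k$. On the other hand,
\[
	\E_\Gamma(f(x)-f(y))^2=4\,\E_\Gamma(u^Tv)^2\le4(1-\rho(G)).
\]
Hence $(1-\rho(G))^{-1}\le C_kT$.

Next take $f=W$. By \eqref{eq test} and Lemma~\ref{lem tilt}(a), $\Var_\mu W\le4T$. Moreover
\[
	\E_\Gamma[W(x)\mid s]=W(s)+\tfrac12\operatorname{tr}(\Delta C_v)-\tfrac12\operatorname{tr}(\Delta R(s)),
\]
and the last term is at most $k/2$ in absolute value. So $\Var_\Gamma W(s)\le8T+k^2/2\le C_kT$. Lemma~\ref{lem tilt}(b) and \eqref{eq two} now give $\KL\le C_kT$.
\end{proof}

The second test function follows Caracciolo, Pelissetto and Sokal \cite{CPS94}, who bounded autocorrelation times from below by noting that accepted moves change the energy by $O(1)$. Theorem~\ref{thm additive} shows that, for the accepted states, this obstruction and the convergence factor of the solver are the only two.

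In particular, once $1-\rho(G)$ is of order $1/(1+\KL)$, further acceleration within the class \eqref{eq hyp} can improve $T$ only by a bounded factor. This is true even of the exact solve $G=0$. It is consistent with the small gains from multigrid and over-relaxed proposals discussed in \cite[Section~1]{NF15}.

\section{Rejections determine the rate of convergence}
\label{sec hold}

We return to a general target satisfying \eqref{eq U} and a general proposal \eqref{eq ar1}. Define
\[
	a_*=\inf_xa(x),\qquad F(\epsilon)=\pi\{x:a(x)\le\epsilon\}.
\]
Let $\operatorname{gap}(P)$ be one minus the norm of $P$ on the mean-zero functions in $L^2(\pi)$, and let
\[
	\TV_n(x)=\sup_{\Omega\subset\bbR^d}|P^n(x,\Omega)-\pi(\Omega)| ,
\]
the supremum being over Borel sets. The chain is geometrically ergodic if $\TV_n(x)\le C_xr^n$ for some $r<1$ that does not depend on $x$.

For a statistic $f$ normalised by $\pi(f)=0$ and $\pi(f^2)=1$, the integrated autocorrelation time is $\tau(f)=\lim_nn^{-1}\Var\sum_{j=1}^nf(x_j)\in[0,\infty]$, with the chain $(x_j)$ in equilibrium.

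Once $T<\infty$ is known, part (b) of the next theorem is the criterion of \cite{DPDK15,DL18}, and the upper bound in (c) is a weak Poincar\'e argument as in \cite{RW01,ALPW22}. We include the proofs.

\begin{theorem}
\label{thm hold}
For every target satisfying \eqref{eq U} and every proposal \eqref{eq ar1}, the following hold.
\begin{enumerate}
\item[(a)] $a_*/T\le\operatorname{gap}(P)\le a_*$, and the chain is geometrically ergodic if and only if $a_*>0$.
\item[(b)] Every normalised statistic satisfies $\pi(f^2/a)\le\tau(f)+1\le2T\,\pi(f^2/a)$.
\item[(c)] For each $x$ there is a constant $C_x$ such that, for all large $n$ and all $\epsilon\in(0,1]$,
\[
	\tfrac12F\Bigl(\frac1{4C_xn}\Bigr)\le\TV_n(x)\le(1-a(x))^{\lfloor n/2\rfloor}+C_x\Bigl(F(\epsilon)+\e^{-\epsilon\lfloor n/4\rfloor/T^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cE(h)=\langle h,(I-P)h\rangle_\pi=\bar a\langle h,(I-J)h\rangle_\mu$. By the definition of $T$,
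\begin{gather}
	T^{-1}\pi\bigl(a\,(h-\mu(h))^2\bigr)\le\cE(h)\le2\pi(ah^2), \label{eq dir}\\
	\langle h,(I+P)h\rangle_\pi=2\pi((1-a)h^2)+\bar a\langle h,(I+J)h\rangle_\mu\ge T^{-1}\pi(h^2). \label{eq left}
\end{gather}
These give $\operatorname{gap}(P)\ge a_*/T$. If $h$ is the indicator of a set then $\cE(h)\le\pi(ah)$. Taking balls that shrink to a point $x$ shows that $\operatorname{gap}(P)\le a(x)$.

If $a_*>0$, geometric ergodicity follows from (c), proved below, with $\epsilon=a_*/2$. If $a_*=0$, then by continuity the rejection probability has essential supremum $1$. This rules out geometric ergodicity by \cite[Section~5]{RT96a}.

For (b), the spectral theorem gives
\[
	\tfrac12(\tau(f)+1)=\sup_{h\in L^2(\pi)}\{2\pi(fh)-\cE(h)\}.
\]
Since $\pi(fh)=\pi(f(h-\mu(h)))$, the first inequality in \eqref{eq dir} bounds this by $T\pi(f^2/a)$. The second inequality, with $h=f\mathbf 1_{\{a>\epsilon\}}/(2a)$ and $\epsilon\to0$, bounds it below by $\frac12\pi(f^2/a)$.

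For (c), fix $x$. The first accepted state has density, with respect to $\pi$,
\[
	\eta(y)=\frac{q(y,x)\alpha(y,x)}{a(x)\pi(x)} .
\]
This is bounded because $q$ is bounded. Put $C_x=\sup\eta$. By reversibility,
\begin{equation}
\label{eq mix}
	P^n(x,\cdot)=(1-a(x))^n\delta_x+\sum_{j=1}^na(x)(1-a(x))^{j-1}\,(P^{n-j}\eta)\,\pi .
\end{equation}

We first prove the upper bound. If $0\le h\le1$, then splitting $\pi((h-\mu(h))^2)$ according to whether $a\le\epsilon$ and using \eqref{eq dir} gives
\[
	\Var_\pi h\le F(\epsilon)+(T/\epsilon)\,\cE(h).
\]
Let $u_j=\Var_\pi(P^jh)$. By \eqref{eq left}, $I-P^2\succeq T^{-1}(I-P)$, and so
\[
	u_j-u_{j+1}\ge T^{-1}\cE(P^jh)\ge\epsilon T^{-2}(u_j-F(\epsilon)).
\]
Hence $u_j\le F(\epsilon)+\e^{-\epsilon j/T^2}$. Apply this to $\mathbf 1_\Omega$ and to $\eta/C_x$. If $l\ge n/2$ and $i=\lfloor n/4\rfloor$, then
\[
	\Bigl|\int_\Omega P^l\eta\,\dd\pi-\pi(\Omega)\Bigr|=\bigl|\Cov_\pi(P^i\eta,P^{l-i}\mathbf 1_\Omega)\bigr|\le C_x\bigl(F(\epsilon)+\e^{-\epsilon i/T^2}\bigr).
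\]
This covers the terms of \eqref{eq mix} with $j\le\lfloor n/2\rfloor$. The others have total weight $(1-a(x))^{\lfloor n/2\rfloor}$.

For the lower bound, we claim that $a$ is bounded away from zero on $\{\eta\ge1/4\}$. Indeed,
\[
	a(y)=\int\min\Bigl\{q(y,x'),\ \frac{\pi(x')q(x',y)}{\pi(y)}\Bigr\}\dd x' ,
\]
and if $\eta(y)\ge1/4$ then both entries of the minimum are at least $a(x)\pi(x)/4$ at $x'=x$. For the first entry this bounds $|x-Gy-g|$, so that entry is bounded below on the unit ball about $x$. The logarithm of the second entry has bounded Hessian in $x'$, so that entry is bounded below on a half of this ball on which its linear term at $x$ is nonnegative. Both bounds are uniform in $y$, which proves the claim.

Now let $\Omega=\{a\le1/(4C_xn)\}$. For large $n$ we have $x\notin\Omega$ and $\eta\le1/4$ on $\Omega$. A chain started at $y$ moves within $n$ steps with probability at most $na(y)$. Therefore $P^l\eta(y)\le\eta(y)+C_xna(y)\le1/2$ for $y\in\Omega$ and $l\le n$. By \eqref{eq mix}, $P^n(x,\Omega)\le\pi(\Omega)/2$.
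\end{proof}

\section{Rate of convergence for a general AR(1) proposal}
\label{sec rates}

For a Gaussian target we can compute the behaviour of $F$. Translate so that $\pi=N(0,A^{-1})$. This replaces $g$ by $g-(I-G)A^{-1}b$ and leaves $G$ and $\Sigma$ unchanged. Expanding $V-\bar V$ gives
\begin{equation}
\label{eq Zexp}
	Z(x,Gx+w)=\tfrac12x^TSx+w^TYx+\gamma^Tx+Z(0,w),
\end{equation}
where
\begin{equation}
\label{eq SY}
\begin{gathered}
	S=A-G^TAG-(I-G^2)^T\Sigma^{-1}(I-G^2),\\
	Y=G^T\Sigma^{-1}(I-G^2)-AG,\qquad \gamma=(I-G^2)^T\Sigma^{-1}g .
\end{gathered}
\end{equation}
Under the proposal $w\sim N(g,\Sigma)$, whatever the value of $x$. Define
\[
	\cN=\ker S\cap\ker Y,\qquad \vartheta=\max\{\gamma^Tx:\ x\in\cN,\ |x|_A\le1\}.
\]
With $Q(x,y)=|x|_A^2+|y-Gx|^2_{\Sigma^{-1}}$, also define
\begin{equation}
\label{eq Lambda}
	\Psi(x)=\min_y\max\{Q(x,y),Q(y,x)\},\qquad
	\Lambda=\max_{x\ne0}\frac{\Psi(x)}{|x|_A^2},\qquad p=\frac1{\Lambda-1}\in(0,\infty].
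\end{equation}
The following lemma is proved in the Appendix. Part (b) reduces the computation of $p$ to a one-parameter eigenvalue problem.

\begin{lemma}
\label{lem Psi}
\begin{enumerate}
\item[(a)] $\Lambda\ge1$, with equality if and only if $S\succeq0$.
\item[(b)] Let $\Psi_t$ be the symmetric matrix, a Schur complement, defined by
\[
	x^T\Psi_tx=\min_y\{(1-t)Q(x,y)+tQ(y,x)\}.
\]
Then $\Psi(x)=\max_{0\le t\le1}x^T\Psi_tx$ and $\Lambda=\max_{0\le t\le1}\rho(A^{-1}\Psi_t)$.
\item[(c)] If $U(x)=\frac12|x|_A^2+o(|x|^2)$, then $-2\log a(x)=\Psi(x)-|x|_A^2+o(|x|^2)$ as $|x|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm rates}
Let $\pi=N(0,A^{-1})$ and let the proposal \eqref{eq ar1} be arbitrary. For every starting point $x$, as $n\to\infty$:
\begin{enumerate}
\item[(i)] if $S\succeq0$ and $\vartheta=0$, then the chain is geometrically ergodic;
\item[(ii)] if $S\succeq0$ and $\vartheta>0$, then $\displaystyle\TV_n(x)=\exp\Bigl(-(1+o(1))\frac{\log^2n}{2\vartheta^2}\Bigr)$;
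\item[(iii)] if $S$ has a negative eigenvalue, then $p<\infty$ and $\TV_n(x)=n^{-p+o(1)}$.
\end{enumerate}
Every nonconstant polynomial statistic has a finite integrated autocorrelation time if $p>1$, and an infinite one if $p<1$. This statement and (iii) remain true for any target that satisfies \eqref{eq U} and $U(x)=\frac12|x|_A^2+o(|x|^2)$.
\end{theorem}

\begin{proof}
We estimate $F$ and apply Theorem~\ref{thm hold}. Suppose first that $S\succeq0$. Let $\Pi$ be the $A$-orthogonal projection onto $\cN$, and write $x'=x-\Pi x$ and $X=\gamma^T\Pi x$. Under $\pi$, the variable $X\sim N(0,\vartheta^2)$ is independent of $x'$. By \eqref{eq Zexp},
\begin{equation}
\label{eq shift}
	Z(x,Gx+w)=X+Z(x',Gx'+w).
\end{equation}
On $\ker\Pi$ the expression $|S^{1/2}x'|+|Yx'|$ is a norm, so $|\gamma^Tx'|\le C(|S^{1/2}x'|+|Yx'|)$ for some $C$. Consequently
\[
	Z(x',Gx'+w)\ge-\tfrac12C^2+w^TYx'-C|Yx'|+Z(0,w).
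\]
Choose a unit vector $u$ with $u^TYx'=|Yx'|$. For $w$ in the unit ball about $(C+1)u$, the right-hand side is bounded below by a constant. The $N(g,\Sigma)$ probability of that ball is also bounded below, uniformly in $u$. So $a(x')\ge c>0$ on $\ker\Pi$, and \eqref{eq shift} gives
\begin{equation}
\label{eq alow}
	a(x)\ge c\,(1\wedge\e^X).
\end{equation}
If $\vartheta=0$ then $X=0$ and $a_*\ge c$, which proves (i).

Let $\vartheta>0$. From $\alpha\le\e^Z$ and \eqref{eq shift},
\[
	a(x)\le\e^X\,\frac{1}{\pi(x')}\int\pi(y)q(y,x')\,\dd y ,
\]
and the factor multiplying $\e^X$ is bounded on $\{|x'|\le1\}$. Combining this with \eqref{eq alow} and the independence of $X$ and $x'$, we find constants $c',C'>0$ such that for small $\epsilon$
\[
	c'\,\Phi\Bigl(\frac{\log\epsilon-C'}{\vartheta}\Bigr)\le F(\epsilon)\le\Phi\Bigl(\frac{\log\epsilon+C'}{\vartheta}\Bigr),
\]
where $\Phi$ is the standard normal distribution function. Thus $\log F(\epsilon)\sim-(\log\epsilon)^2/(2\vartheta^2)$. Theorem~\ref{thm hold}(c) with $\epsilon=n^{-1}\log^3n$ proves (ii).

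Now suppose that $S$ has a negative eigenvalue, so $\Lambda>1$. From here on we use only Lemma~\ref{lem Psi}(c) and Theorem~\ref{thm hold}, so the non-Gaussian targets in the statement are covered. As $\epsilon\to0$ the set $\{a\le\epsilon\}$ recedes to infinity, and so it is contained in
\[
	\{x:\ |x|_A^2\ge(2p-o(1))\log(1/\epsilon)\}.
\]
This gives $F(\epsilon)\le\epsilon^{p-o(1)}$.

Conversely, let $x_*$ attain the maximum in \eqref{eq Lambda} with $|x_*|_A=1$, and let $p'>p$. The function $\Psi$ is continuous and homogeneous of degree two. Hence, for small $\epsilon$, the set $\{a\le\epsilon\}$ contains the unit ball about $(2p'\log(1/\epsilon))^{1/2}x_*$, which has probability $\epsilon^{p'+o(1)}$. Therefore $F(\epsilon)=\epsilon^{p+o(1)}$, and Theorem~\ref{thm hold}(c) with $\epsilon=n^{-1}\log^3n$ proves (iii).

Finally,
\[
	\pi(x)/a(x)=\exp\bigl(\tfrac12\Psi(x)-|x|_A^2+o(|x|^2)\bigr).
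\]
This has Gaussian decay if $\Lambda<2$, and tends to infinity in an open cone if $\Lambda>2$. A nonzero polynomial is not square integrable over such a cone. The statement about autocorrelation times now follows from Theorem~\ref{thm hold}(b).
\end{proof}

\section{Examples}
\label{sec examples}

\subsection{Splittings that are functions of $A$}

Suppose that $G$ and $\Sigma$ are functions of $A$, as in \cite{NF15}. Let $\lambda_i^2$, $G_i$ and $\Sigma_i$ be corresponding eigenvalues of $A$, $G$ and $\Sigma$, and put
\[
	\sigma_i^2=\lambda_i^2\Sigma_i,\qquad v_i=G_i^2+\sigma_i^2,\qquad r_i=(v_i-1)/\sigma_i^2 .
\]
Thus $v_i$ is the variance of the proposed point in the $i$th direction, relative to that of the target. For a convergent splitting, $r_i=1-\tilde\lambda_i^2/\lambda_i^2$, where $\tilde\lambda_i^2$ is the eigenvalue of $\cA$. This is the relative error used in \cite{NF15}.

\begin{corollary}
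\label{cor diag}
In this situation $p=\min_ip_i$, where
\[
	p_i=\begin{cases}
	\infty&\mbox{if }|G_i|\le1\le v_i,\\
	v_i/(1-v_i)&\mbox{if }|G_i|\le v_i<1,\\
	\sigma_i^2/(1-|G_i|)^2&\mbox{if }|G_i|>\min\{1,v_i\}.
	\end{cases}
\]
\end{corollary}

\begin{proof}
All the matrices $\Psi_t$ are diagonal in an eigenbasis of $A$. By Lemma~\ref{lem Psi}(b) it therefore suffices to treat $d=1$ and $A=1$, and we drop the index $i$. We have
\[
	Q(y,1)-Q(1,y)=r(y^2-1).
\]
The function $Q(1,y)$ has minimum $1$ at $y=G$, and in the first case it is the larger of the two functions there. The function $Q(y,1)$ has minimum $1/v$ at $y=G/v$, and in the second case it is the larger there. In the third case each function is strictly the smaller at its own minimiser. Their maximum is then minimised where they agree, at $y=\operatorname{sign}G$, and $\Lambda=1+(1-|G|)^2/\sigma^2$.
\end{proof}

When $\rho(G)<1$, the eigenvalues of $S$ and $Y$ are $\lambda_i^2r_i(1-G_i^2)$ and $-\lambda_i^2r_iG_i$. The chain is then geometrically ergodic exactly when every $r_i\ge0$ and the means of $\pi$ and $\tilde\pi$ agree in each direction with $r_i=0$. In other words, $\pi/\tilde\pi$ must be bounded. This covers the HMC proposal of \cite{NF15}, for which $r_i=h^2\lambda_i^2/4$, provided the integrator is stable and no $G_i$ equals $\pm1$.

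\subsection{Discretized Langevin diffusion}

For $\theta\in[0,1]$ and $h>0$, the $\theta$-method proposal for $N(0,A^{-1})$ has $g=0$ and
\[
	G=(I+\tfrac{\theta h}2A)^{-1}(I-\tfrac{(1-\theta)h}2A),\qquad \Sigma=h(I+\tfrac{\theta h}2A)^{-2}.
\]
With $t_i=h\lambda_i^2$ we find $v_i-1=(1-2\theta)t_i^2/(2+\theta t_i)^2$. Also $|G_i|\le1$ if and only if $(1-2\theta)t_i\le4$. Corollary~\ref{cor diag} gives the following.

\begin{corollary}
Let $t=h\|A\|$. The Metropolised $\theta$-method is geometrically ergodic if and only if $0\le(1-2\theta)t\le4$. Otherwise its rate is polynomial. In particular,
\[
	p=\frac{4t}{(t-4)^2}\quad\mbox{for MALA $(\theta=0)$ with }t>4,\qquad
	p=\frac{4(1+t)}{t^2}\quad\mbox{for }\theta=1 .
\]
\end{corollary}

So MALA loses geometric ergodicity beyond $t=4$, but its polynomial statistics keep finite autocorrelation times for $t<6+2\sqrt5$. The fully implicit proposal converges for every $h$, yet its MH chain is never geometrically ergodic.

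For MALA with $t\le2$ we have $\cA=(I-\frac h4A)A$, so \eqref{eq hyp} holds with $k=2$. Theorem~\ref{thm additive} gives, with absolute constants,
\begin{equation}
\label{eq mala}
	T\asymp\frac1{h\min_i\lambda_i^2}+h^2\sum_{i=1}^d\lambda_i^4 .
\end{equation}
For $A=I$ the right-hand side is smallest at $h\asymp d^{-1/3}$, the usual scaling.

More generally, take $\lambda_i\asymp i^\kappa$ with $\kappa\ge0$, and $h\asymp d^{-1/3-2\kappa}$, as in \cite{NF15}. Then $T\asymp1/h$. By contrast,
\[
	\operatorname{gap}(P)\le a(0)=\det(I+h^2A^2/4)^{-1/2}\le\exp(-cd^{1/3}),
\]
in line with the lower bounds of \cite{LST21}. The accepted states therefore have a spectral gap of the size that the scaling theory predicts, although the MH chain does not.

This is enough to control autocorrelation times. In equilibrium $Z=\sum_iZ_i$, where the $Z_i$ are independent quadratic forms in two standard normal variables, with coefficients $O(t_i^{3/2})=O(d^{-1/2})$ and mean $-t_i^3/32=O(1/d)$. So $\E\e^{-2Z_i}=1+O(1/d)$. By Jensen's inequality, $\pi(a^{-2})\le1+\E\e^{-2Z}$, which is bounded for large $d$. Theorem~\ref{thm hold}(b) then shows that every normalised statistic satisfies
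\[
	\tau(f)\le C\,d^{1/3+2\kappa}\,\pi(f^4)^{1/2}.
\]

\subsection{Symmetric splittings that are not functions of $A$}

For a convergent symmetric splitting, $\Sigma^{-1}(I-G^2)=\cA$ and $G^T\cA=\cA G$. Substituting in \eqref{eq SY} gives $S=(A-\cA)-G^T(A-\cA)G$, and hence the next result.

\begin{corollary}
Suppose a convergent symmetric splitting has $\cA^{-1}\beta=A^{-1}b$. Its MH chain is geometrically ergodic if and only if
\begin{equation}
\label{eq stein}
	G^T(A-\cA)G\preceq A-\cA .
\end{equation}
Otherwise its rate is polynomial.
\end{corollary}

Iterating \eqref{eq stein} gives $A\succeq\cA$, so it is necessary that $\pi/\tilde\pi$ be bounded. It is no longer sufficient. Take $\varepsilon>0$ and
\[
	\cA=I,\qquad G=\begin{bmatrix}0.8&0\\0&0\end{bmatrix},\qquad
	A=I+\varepsilon\begin{bmatrix}1&0.8\\0.8&1\end{bmatrix},\qquad\mbox{so that}\quad
	S=\varepsilon\begin{bmatrix}0.36&0.8\\0.8&1\end{bmatrix}.
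\]
Since $\det S<0$, convergence is polynomial for every $\varepsilon$. With the same $\pi$ and $\tilde\pi$, both $G=0$ and $G=0.8I$ are geometrically ergodic.

Proposals of this kind are the operator-weighted Crank--Nicolson proposals of \cite{L14,RS18}. The spectral gap in \cite{RS18} is proved after restricting the target to a bounded set. The example shows that an operator-weighted proposal can lose the gap on the whole space, even for a linear inverse problem with Gaussian noise.

\subsection{Gauss--Seidel and SOR}

Finally suppose that $\cA=A$ and $\beta=b$. The accept/reject step can then be omitted. If it is kept, as it would be for a slightly non-Gaussian target, it is harmless only for symmetric splittings.

\begin{theorem}
\label{thm exact}
Let $A=M-N$ with $D=M^T+N$ positive definite, and let $\beta=b$. The MH chain is geometrically ergodic if and only if $M=M^T$. Otherwise $\TV_n(x)=n^{-p+o(1)}$ with
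\begin{equation}
\label{eq psor}
	p=\min_u\frac{\bigl(|M^{-1}u|_D+|M^{-T}u|_D\bigr)^2}{|(M^{-1}-M^{-T})u|_A^2},
\end{equation}
the minimum being over those $u$ for which the denominator is nonzero.
\end{theorem}

\begin{proof}
After translation $g=0$, so $\vartheta=0$. Under $\pi(x)q(x,y)$ both $x$ and $y$ have law $\pi$. Given $y$, the vector $x$ is normal with mean $G_*y$ and covariance $\Sigma_*$, where
\[
	G_*=A^{-1}G^TA=I-M^{-T}A,\qquad \Sigma_*=A^{-1}-G_*A^{-1}G_*^T=M^{-T}DM^{-1}.
\]
Hence $Q(y,x)=|x|_A^2+|y-G_*x|^2_{\Sigma_*^{-1}}$. It follows that $(\Psi(x)-|x|_A^2)^{1/2}$ is the least $R$ for which the ellipsoids $\{|y-Gx|_{\Sigma^{-1}}\le R\}$ and $\{|y-G_*x|_{\Sigma_*^{-1}}\le R\}$ meet. By the separating hyperplane theorem, this radius is
\[
	\max_{u\ne0}\frac{u^T(G-G_*)x}{|u|_\Sigma+|u|_{\Sigma_*}} .
\]
Now $G-G_*=(M^{-T}-M^{-1})A$, $|u|_\Sigma=|M^{-T}u|_D$ and $|u|_{\Sigma_*}=|M^{-1}u|_D$. Maximising over $|x|_A=1$ shows that $\Lambda=1$ exactly when $M=M^T$, and gives \eqref{eq psor} otherwise. Apply Theorem~\ref{thm rates}.
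\end{proof}

Consider a red--black SOR sweep with parameter $\omega\in(0,2)$:
\[
	A=\begin{bmatrix}I&-C\\-C^T&I\end{bmatrix},\qquad
	M=\begin{bmatrix}\omega^{-1}I&0\\-C^T&\omega^{-1}I\end{bmatrix},\qquad
	D=\frac{2-\omega}{\omega}I,\qquad \zeta=\|C\|\in(0,1).
\]
Gauss--Seidel is the case $\omega=1$. The triangle inequality and $\|A\|=1+\zeta$ bound \eqref{eq psor} from below. For an upper bound take $u=(u_1,u_2)$, where $u_1$ and $u_2$ are unit vectors with $Cu_2=\zeta u_1$ and $C^Tu_1=\zeta u_2$. Then $M^{-1}u=\omega(u_1,(1+\omega\zeta)u_2)$ and $M^{-T}u=\omega((1+\omega\zeta)u_1,u_2)$. We obtain
\[
	\frac{2-\omega}{\omega(1+\zeta)}\le p\le\frac{2(2-\omega)\bigl(1+(1+\omega\zeta)^2\bigr)}{\omega^3\zeta^2(1+\zeta)} .
\]
The limit of the upper bound as $\zeta\to1$ is below $1$ whenever $\omega^3>\omega+2$, for instance when $\omega\ge1.53$. For such $\omega$ and sufficiently ill-conditioned $A$, every nonconstant linear statistic has infinite autocorrelation time.

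Young's optimal parameter $\omega=2/(1+\sqrt{1-\zeta^2})$ gives $1-\rho(G)=2-\omega$, see \cite{Y71}. As $\zeta\to1$ we then have
\[
	\tfrac14\bigl(1-\rho(G)\bigr)\le p\le\bigl(\tfrac54+o(1)\bigr)\bigl(1-\rho(G)\bigr).
\]
Up to a constant factor, the exponential rate of the solver has become a polynomial exponent: one accept/reject decision per sweep replaces $n$ by $\log n$.

\section{Concluding remarks}
\label{sec conclusion}

The geometric convergence of a matrix splitting does survive the accept/reject step, but in the chain of accepted states. For symmetric splittings satisfying \eqref{eq hyp}, the relaxation time of that chain is comparable to the sum of a term from the solver and a term from the error in the proposal target. An accepted move costs $1/\bar a$ proposals on average, so $T$ must be considered together with the acceptance rate. Theorem~\ref{thm hold}(b) makes this precise.

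Norton and Fox recommend a small spectral radius and a small difference between $\pi$ and $\tilde\pi$. Our results refine that advice for Gaussian targets.
\begin{enumerate}
\item Within the class \eqref{eq hyp}, reducing $(1-\rho(G))^{-1}$ below $\KL(\pi\,|\,\tilde\pi)$ improves $T$ by at most a bounded factor.
\item The sign and orientation of $A-\cA$ matter as well as its size. For a symmetric splitting with the correct mean, the condition to check is \eqref{eq stein}.
\item A one-directional sweep should be symmetrised before it is used as an MH proposal.
\end{enumerate}

We have not settled the autocorrelation time in the boundary case $p=1$, or the best dependence on $k$ in Theorem~\ref{thm additive}. The $o(1)$ terms in Theorem~\ref{thm rates} are for a fixed target and proposal, and we do not claim that they are uniform in $d$. When $G$, $g$ or $\Sigma$ depend on the current state, $V$ need not be convex, and Theorem~\ref{thm gap} would need a different proof.

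\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem weight}}

By rescaling we may take $m=1$, and we may assume that the right-hand side is finite. Let $\|\cdot\|_2$ denote the $L^2$ norm under the given density $\e^{-\Theta}$.

Suppose first that $h$ vanishes with probability at least $1/2$, but not identically, and put $u=h/\phi$. By the Cauchy--Schwarz inequality $(\E u)^2\le\frac12\E u^2$, so the Poincar\'e inequality gives $\|u\|_2\le\sqrt2\,\|\nabla u\|_2$. Since $|\nabla\phi|\le\ell\le\phi/4$,
\[
	\|\nabla u\|_2\le\|\nabla h/\phi\|_2+\tfrac14\|u\|_2<\infty .
\]
Combining these two inequalities,
\begin{equation}
\label{eq A1}
	\|\nabla u\|_2\le(1-\sqrt2/4)^{-1}\|\nabla h/\phi\|_2 .
\end{equation}
By \eqref{eq funct}, the $W_2$ distance between $u^2\e^{-\Theta}/\|u\|_2^2$ and $\e^{-\Theta}$ is at most $2\|\nabla u\|_2/\|u\|_2$. Because $\phi$ is $\ell$-Lipschitz, its $L^2$ norms under these two densities differ by at most $\ell$ times that distance. Therefore
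\[
	\|h\|_2=\|\phi u\|_2\le\|\phi\|_2\|u\|_2+2\ell\|\nabla u\|_2\le\bigl(\sqrt2+\tfrac12\bigr)\|\phi\|_2\|\nabla u\|_2 .
\]
Since $(\sqrt2+\frac12)/(1-\sqrt2/4)<3$, inequality \eqref{eq A1} gives $\E h^2\le9\,\E\phi^2\,\E[|\nabla h|^2/\phi^2]$.

For general $h$ with median $h_0$, apply this to the positive and negative parts of $h-h_0$. Add the results and use $\Var h\le\E(h-h_0)^2$. \qed

\subsection{Proof of Lemma \ref{lem tilt}}

Let $\sigma=\sigma(s)=|C_v^{1/2}\nabla W(s)|$. Given $s$, we have $Z=2\sigma\xi$, where $\xi$ is the component of $C_v^{-1/2}v$ along a unit vector that depends only on $s$. Under $\hat\Gamma$ the vector $C_v^{-1/2}v$ is standard normal. Under $\Gamma$, given $s$, its other components are still standard normal and independent of $\xi$, while $\xi$ has density proportional to $\exp(-\xi^2/2-\sigma|\xi|)$.

This density is even. Multiplying an even density by a decreasing function of $|\xi|$ and renormalising cannot increase the second moment. Comparison with the normal and Laplace densities therefore gives $\E_\Gamma[\xi^2\mid s]\le\min\{1,2/\sigma^2\}$. This proves (a).

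For (b), the law of $s$ under $\Gamma$ has density $\chi=\psi(\sigma)/\E_{\hat\Gamma}\psi(\sigma)$ with respect to its law under $\hat\Gamma$, where
\[
	\psi(\sigma)=\int\e^{-\xi^2/2-\sigma|\xi|}\,\dd\xi\asymp\frac1{1+\sigma}
\]
with absolute constants. The function $\sigma(s)$ is $k$-Lipschitz and $C_s\preceq kI$, so $\Var_{\hat\Gamma}\sigma\le k^3$.

Let $\bar\sigma=\E_{\hat\Gamma}\sigma$. The ratio $(1+\bar\sigma)/(1+\sigma)$ and its reciprocal are both at most $1+|\sigma-\bar\sigma|$. Together with Jensen's inequality this shows that $\E_{\hat\Gamma}\psi(\sigma)\asymp_k(1+\bar\sigma)^{-1}$. Hence $\chi$ and $1/\chi$ are both at most $C_k(1+|\sigma-\bar\sigma|)$, and
\[
	\E_{\hat\Gamma}\chi^2+\E_{\hat\Gamma}\chi^{-1}\le C_k .
\]
By the Cauchy--Schwarz inequality,
\[
	\frac{(\E_{\hat\Gamma}|f|)^2}{\E_{\hat\Gamma}\chi^{-1}}\le\E_\Gamma f^2\le(\E_{\hat\Gamma}\chi^2)^{1/2}(\E_{\hat\Gamma}f^4)^{1/2}.
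\]
The $L^1$, $L^2$ and $L^4$ norms of a polynomial of degree at most two in Gaussian variables are equivalent, with absolute constants \cite[Chapter~5]{J97}. This proves the comparison of second moments. Minimising over constants added to $f$ gives the comparison of variances. \qed

\subsection{Proof of Lemma \ref{lem Psi}}

(a) We have $Q(x,y)\ge|x|_A^2$, with equality only at $y=Gx$. So $\Psi(x)\ge|x|_A^2$, with equality if and only if $Q(Gx,x)\le Q(x,Gx)$. It remains to note that $Q(x,Gx)-Q(Gx,x)=x^TSx$.

(b) The function $(1-t)Q(x,y)+tQ(y,x)$ is affine in $t\in[0,1]$, and is convex and coercive in $y$. By the minimax theorem we may exchange the minimum over $y$ and the maximum over $t$.

(c) Write $\bar Q(x,y)=\max\{Q(x,y),Q(y,x)\}$ and let $y_*$ minimise $\bar Q(x,\cdot)$. Since $Q$ is positive definite on $\bbR^{2d}$, we have $c|y_*|^2\le\Psi(x)\le\bar Q(x,0)\le C|x|^2$. Strong convexity, and the linear growth of $\nabla Q$, give
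\[
	\Psi(x)+c|y-y_*|^2\le\bar Q(x,y)\le\Psi(x)+C|x|\,|y-y_*|+C|y-y_*|^2 .
\]
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\[
	\bigl|2\max\{V,\bar V\}-\bar Q\bigr|\le\varepsilon(|x|^2+|y|^2)+C_\varepsilon .
\]
Now $a(x)\pi(x)$ is a constant multiple of $\int\exp(-\max\{V,\bar V\})\,\dd y$. To bound this integral from above, use the lower bound on $\bar Q$ together with $|y|^2\le2|y-y_*|^2+C|x|^2$, taking $\varepsilon<c/4$. To bound it from below, restrict to $|y-y_*|\le1$ and use the upper bound on $\bar Q$. Since $\varepsilon$ is arbitrary,
\[
	-2\log\bigl(a(x)\pi(x)\bigr)=\Psi(x)+o(|x|^2),
\]
and (c) follows. \qed

\end{document}
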